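# The Reliable Facility Location Problem: A Short Proof of the Factor 4 for Uniform Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the metric uncapacitated reliable facility location problem with penalties, in the case where facilities fail independently with a common probability $p$. Shen, Zhan, and Zhang (2011) obtained a 4-approximation algorithm for this case. We give a short, self-contained proof of their result, with a different algorithm and the slightly better factor $4-p$. The algorithm solves a linear program, greedily collects disjoint sets of facilities, and opens the cheapest member of each set. The only outside fact used is that linear programs can be solved in polynomial time.

*Key words:* reliable facility location problem; approximation algorithm; linear programming; rounding

## 1. Introduction

The uncapacitated facility location problem (UFLP) asks for a set of facilities that minimizes the cost of opening them plus the cost of connecting clients to them. When an open facility may fail, its clients must fall back on a more distant one or go unserved at a penalty. Minimizing the opening cost plus the expected connection and penalty costs is the uncapacitated reliable facility location problem (URFLP).

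Shen et al. (2011, Theorem 3) proved that the URFLP has a 4-approximation algorithm when the service costs are metric and the facilities fail independently with the same probability $p$. Their proof works with a linear program that has one assignment variable for each client, facility, and backup level. It normalizes an optimal solution in two lemmas, passes to the dual, and treats penalties and fully open facilities in separate phases by complementary slackness. The remaining rounding is done by an algorithm from the literature on fault-tolerant facility location.

In this paper we prove the bound $4-p$ under the same assumptions, without levels, duality, or an outside rounding theorem. A client's expected cost depends only on how many facilities are open in each ball around it. It is therefore enough to round a fractional solution so that the number of open facilities within distance $3t$ of a client is nearly as large as the fractional amount within distance $t$. One greedy pass achieves this for all clients and all $t$.

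Section 2 reviews earlier work. Section 3 formulates the problem and a relaxation, and §4 gives the algorithm and its analysis; these two sections contain the whole proof. In §5 we check that the guarantee also holds against the lower bound used by Shen et al. (2011). Section 6 concludes.

## 2. Literature Review

Facility location with a common failure probability was modeled by Snyder and Daskin (2005). Cui et al. (2010) allow the probabilities to differ. The approximation theorem treated here is due to Shen et al. (2011), and we know of no other proof of it.

The closest techniques come from the fault-tolerant facility location problem, in which each client needs a prescribed number of distinct facilities and there are no penalties. Guha et al. (2003), Swamy and Shmoys (2008), and Byrka et al. (2010) give LP-rounding algorithms with successively better ratios, and Hajiaghayi et al. (2014) allow arbitrary weights on the levels. Much of the work in these roundings goes into keeping a client's facilities distinct. The devices used include scaling and capping the fractional solution, treating fully open facilities separately, splitting facilities into copies, and building laminar families of clusters.

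Several of our ingredients are taken from earlier papers.

- Forming clusters in order of radius, opening the cheapest facility of each, and balancing a threshold against a threefold detour is the method of Shmoys et al. (1997) for the UFLP. It builds on the filtering of Lin and Vitter (1992).
- Disjoint bundles of fractional facilities are used by Charikar and Li (2012), Yan and Chrobak (2012), and Hajiaghayi et al. (2014). Our Lemma 3 is a variant of the counting argument in Lemma 1 of the last paper, where each bundle removes at most one unit from a client's neighborhood. Corollary 3 of Byrka et al. (2010) is a statement of the same type.
- Writing a connection cost as a sum over balls is classical (Kolen and Tamir 1990). The linearization of $p^n$ goes back to the expected covering model of Daskin (1983).

The simplification comes from letting a bundle have any weight between a small threshold $\delta$ and 1. Such bundles can be made of whole facilities, so nothing is scaled or split, and the opened facilities are automatically distinct. Each ball then loses less than $\delta$ of its weight, and a single linear inequality converts this loss into cost.

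## 3. Formulations

Let $F\neq\varnothing$ be the set of facilities and $D$ the set of clients. Facility $i$ has opening cost $f_i$. Client $j$ has demand $d_j$ and pays, per unit of demand, $c_{ij}$ if served by $i$ and $r_j$ if unserved. All data are nonnegative rationals, and the $c_{ij}$ are distances in a metric. Facilities fail independently, each with probability $p\in[0,1]$. We use the convention $0^0=1$ and write

$$B_j(t)=\{i\in F: c_{ij}\le t\},\qquad y(K)=\sum_{i\in K}y_i .$$

### 3.1. Scenario-Based Model

A solution is a set $S\subseteq F$ of open facilities. Once the failures are known, client $j$ pays per unit of demand

$$X_j=\min\bigl(\{r_j\}\cup\{c_{ij}: i\in S \text{ is operational}\}\bigr).$$

The goal is to minimize $\operatorname{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in D}d_j\,\mathbb E[X_j]$, and OPT denotes the minimum. Requiring each client to fix an ordered list of backup facilities gives the same problem. Indeed, no list pays less than $X_j$ in any scenario, and listing the open facilities within distance $r_j$ from nearest to farthest pays exactly $X_j$.

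For $0\le t<r_j$, we have $X_j>t$ exactly when all facilities in $S\cap B_j(t)$ fail. Since $\mathbb E[X_j]=\int_0^{r_j}\Pr[X_j>t]\,dt$, it follows that

$$\operatorname{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in D}d_j\int_0^{r_j}p^{|S\cap B_j(t)|}\,dt. \tag{1}$$

### 3.2. Linear Programming Relaxation

Define

$$\varphi(u)=\max_{n=0,\dots,|F|}\;p^n\bigl(1-(1-p)(u-n)\bigr). \tag{2}$$

The term with index $n$ is the line through $(n,p^n)$ and $(n+1,p^{n+1})$. The sequence $p^0,p^1,p^2,\dots$ is convex, so no point $(m,p^m)$ lies below any of these lines. Hence $\varphi(m)=p^m$ for $m=0,\dots,|F|$. Our relaxation is

**(URFLP-R)**

$$\begin{aligned}\text{minimize}\quad & L(y)=\sum_{i\in F}f_iy_i+\sum_{j\in D}d_j\int_0^{r_j}\varphi\bigl(y(B_j(t))\bigr)\,dt\\ \text{subject to}\quad & 0\le y_i\le 1\quad\forall\, i\in F.\end{aligned}$$

**Lemma 1.** *An optimal solution $y$ of (URFLP-R) can be found in polynomial time, and $L(y)\le \mathrm{OPT}$.*

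*Proof.* By (1), the value of $L$ at the indicator vector of a set $S$ is $\operatorname{cost}(S)$. This gives the inequality.

For each $j$, the distances $c_{ij}$ cut $[0,r_j)$ into at most $|F|+1$ intervals on which $B_j(t)$ is constant. The integral for $j$ is thus a nonnegative combination of at most $|F|+1$ terms $\varphi(y(B))$. Replace each term by a new variable that is constrained to be at least each of the $|F|+1$ affine functions of $y(B)$ in (2). The result is an equivalent linear program of polynomial size. □

## 4. Approximation Algorithm: Uniform Probabilities

Let $\delta=1/(4-p)$. This choice gives

$$0<\delta\le\tfrac12\qquad\text{and}\qquad 1-(1-p)\delta=3\delta. \tag{3}$$

The algorithm maintains a set $U$ of unused facilities. A pair $(j,t)$ with $j\in D$ and $t\ge0$ is *eligible* if $y(U\cap B_j(t))\ge\delta$.

**The Bundling Algorithm**

*Step 1.* Find an optimal solution $y$ of (URFLP-R). Set $U=F$ and $S=\varnothing$.

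*Step 2.* While an eligible pair exists, do the following.

- Choose an eligible pair $(j,t)$ with $t$ smallest.
- Choose an inclusion-minimal set $K\subseteq U\cap B_j(t)$ with $y(K)\ge\delta$.
- Add a cheapest facility of $K$ to $S$, and remove all of $K$ from $U$.

*Step 3.* Output $S$.

We call $K$ a *bundle* with *center* $j$ and *radius* $t$. Bundles are nonempty and pairwise disjoint, so there are at most $|F|$ iterations. The smallest eligible $t$ is one of the distances $c_{ij}$, and a minimal $K$ is found by discarding facilities one at a time. The algorithm therefore runs in polynomial time.

**Lemma 2.** *Every bundle $K$ has $y(K)\le1$, and $\sum_{i\in S}f_i\le\frac1\delta\sum_{i\in F}f_iy_i$.*

*Proof.* If $K$ is a single facility, then $y(K)\le1$. Otherwise $K$ is the union of two proper subsets. By minimality each has weight less than $\delta$, so $y(K)<2\delta\le1$.

The facility $i$ opened in $K$ satisfies $\delta f_i\le f_i\,y(K)\le\sum_{l\in K}f_ly_l$. Summing over the disjoint bundles gives the second claim. □

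**Lemma 3.** *For every $j\in D$ and $t\ge0$,*

$$y(B_j(t))<|S\cap B_j(3t)|+\delta .$$

*Proof.* Consider the first moment at which $(j,t)$ is not eligible; this may be the start of Step 2. Every bundle formed before this moment has radius at most $t$, because $(j,t)$ was eligible when that bundle was chosen. Suppose that $N$ of these bundles meet $B_j(t)$. They cover $B_j(t)\setminus U$ and each has weight at most 1, while $y(U\cap B_j(t))<\delta$. Hence $y(B_j(t))<N+\delta$.

Take one of the $N$ bundles. Let $j'$ be its center, $i'$ its opened facility, and $i$ a member that lies in $B_j(t)$. Then

$$c_{i'j}\le c_{i'j'}+c_{ij'}+c_{ij}\le3t .$$

Disjoint bundles open distinct facilities, so $N\le|S\cap B_j(3t)|$. □

**Theorem 1.** *For the URFLP with metric service costs and independent failures of common probability $p$, the Bundling Algorithm is a deterministic polynomial-time algorithm whose output satisfies*

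$$\operatorname{cost}(S)\le(4-p)\,L(y)\le(4-p)\,\mathrm{OPT}.$$

*In particular, it is a 4-approximation algorithm.*

*Proof.* Fix $j$ and $t$, and take the term of (2) with index $n=|S\cap B_j(3t)|$. Lemma 3 says that $y(B_j(t))-n<\delta$. Hence, by (3),

$$\varphi\bigl(y(B_j(t))\bigr)\ge p^n\bigl(1-(1-p)\delta\bigr)=3\delta\,p^{|S\cap B_j(3t)|}.$$

Extending the range of integration to $[0,3r_j]$ and rescaling $t$, we obtain

$$\int_0^{r_j}p^{|S\cap B_j(t)|}\,dt\;\le\;3\int_0^{r_j}p^{|S\cap B_j(3t)|}\,dt\;\le\;\frac1\delta\int_0^{r_j}\varphi\bigl(y(B_j(t))\bigr)\,dt .$$

Multiply by $d_j$, sum over $j$, and add the bound on the opening cost from Lemma 2. By (1), this gives $\operatorname{cost}(S)\le L(y)/\delta=(4-p)L(y)$. Lemma 1 completes the proof. □

## 5. Comparison with the Level-Based Relaxation

The analysis of Shen et al. (2011) bounds the cost of their solution by four times the value of their linear program (URFLP-IP-II-P). We show that Theorem 1 recovers this stronger form of their result as well. Nothing in §4 depends on this section.

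With $w_k=(1-p)p^{k-1}$, their program is

$$\begin{aligned}\text{minimize}\quad&\sum_{i\in F}f_iy_i+\sum_{j\in D}d_j\Bigl[r_jp^{|F|}+\sum_{k=1}^{|F|}w_k\Bigl(\sum_{i\in F}c_{ij}x_{ij}^k+r_j\theta_j^k\Bigr)\Bigr]\\ \text{subject to}\quad&\sum_{i\in F}x_{ij}^k+\theta_j^k=1\quad\forall\, j\in D,\ k=1,\dots,|F|,\\ &\sum_{k=1}^{|F|}x_{ij}^k\le y_i\le1\quad\forall\, i\in F,\ j\in D,\\ &x,\ y,\ \theta\ge0 .\end{aligned}\tag{4}$$

**Proposition 1.** *Every feasible solution $(x,y,\theta)$ of (4) has objective value at least $L(y)$. Hence the output of the Bundling Algorithm costs at most $4-p$ times the optimal value of (4).*

*Proof.* Fix $j$ and let $m_k(t)=\sum_{i\in B_j(t)}x_{ij}^k\in[0,1]$. Then

$$\int_0^{r_j}(1-m_k(t))\,dt=\sum_{i\in F}\min\{c_{ij},r_j\}\,x_{ij}^k+r_j\theta_j^k .$$

Since $p^{|F|}+\sum_{k=1}^{|F|}w_k=1$, the square bracket in (4) is at least $\int_0^{r_j}\bigl(1-\sum_kw_km_k(t)\bigr)\,dt$.

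Now let $n\in\{0,\dots,|F|\}$. The $w_k$ are nonincreasing and $\sum_km_k(t)\le y(B_j(t))$, so

$$\sum_{k=1}^{|F|}w_km_k(t)\le\sum_{k=1}^{n}(w_k-w_{n+1})+w_{n+1}\,y(B_j(t))=1-p^n\bigl(1-(1-p)(y(B_j(t))-n)\bigr).$$

As this holds for every $n$, the integrand is at least $\varphi(y(B_j(t)))$. This proves the first claim. The second follows from Theorem 1, because the algorithm minimizes $L$. □

## 6. Conclusions

For the metric URFLP with independent failures of common probability $p$, a greedy rounding of the opening variables gives a $(4-p)$-approximation. The analysis needs two properties of the bundles and one line from the definition of $\varphi$.

We have aimed at a short proof rather than the best constant, and the ratios known for fault-tolerant facility location suggest that the constant can be lowered. The argument does not cover facility-specific failure probabilities. In that case the chance that all open facilities in a ball fail is no longer determined by their number, and Lemma 3 controls only that number.
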